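\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ph}{\operatorname{ph}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathcal X}

\begin{document}

\title{\sffamily Convergence of Relaxed Averaged Alternating Reflections\\
to the True Object on Known Random Supports\\ of Small Constant Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a recovery theorem for the relaxed averaged alternating reflections
(RAAR) algorithm applied to a single far-field diffraction pattern with $N$
pixels. The object is bounded and nonnegative, its values are deterministic or
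independent with a mean satisfying a mild spectral condition, and it lies on a
known random support whose density is a sufficiently small constant. The
algorithm starts at the normalized characteristic function of the support. The
relaxation parameter is held near $1/2$ for $O(\log\log N)$ steps and may then
vary freely in $[1/2,\bar\beta]$, for any fixed $\bar\beta<1$. With high
probability the iterates converge to the true object at a linear rate
independent of $N$. Arbitrary noise of relative size up to $c/\log^2N$ is
amplified by at most a constant. If an upper bound is also imposed on the object,
the warm-up time and the admissible noise are independent of $N$.
\end{abstract}

\section{Introduction}

In diffraction imaging one seeks an object from the modulus of its Fourier
transform, knowing that it is nonnegative and vanishes outside a given set. In
practice this is done with the iterative transform methods that descend from
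Gerchberg and Saxton \cite{GS} and Fienup \cite{Fienup}. One of the most widely
used is Luke's RAAR algorithm \cite{Luke05}. Luke determined its fixed points for
convex constraints. For the nonconvex imaging problem he started at the
characteristic function of the support, and on numerical evidence he recommended
raising the relaxation parameter $\beta$ from a moderate value to one just below
$1$. The question left open is whether such a procedure can be proved to find the
object.

The theory developed since does not answer this question. Convergence theorems for
RAAR with nonconvex sets assume a starting point near a fixed point
\cite{Luke08,LM}. So do those for RAAR and the Douglas--Rachford algorithm with
masked illumination \cite{CF,LZ}. Merit function arguments apply far from a
solution, but they yield only stationary points \cite{LP,TP}. Recovery guarantees
are available for other algorithms and other data, such as Gaussian measurements
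\cite{Wald} or a growing number of masked patterns \cite{CLS,HL}.

For one unmasked pattern the closest results concern random supports. Jaganathan,
Oymak and Hassibi \cite{JOH} recover signals with $O(N^{1/2-\epsilon})$ nonzero
entries, or $O(N^{1/4-\epsilon})$ in the presence of noise, by finding the support
and then solving a semidefinite program. They observe numerically that, once the
support is known, recovery persists up to a number of entries proportional to $N$.
Zhang and Zhang \cite[Theorem 5.3]{ZZ} prove a stability estimate for the
measurement map on a class of nonnegative signals with random support. Bendory and
Edidin \cite{BE} list the analysis of Douglas--Rachford type algorithms among the
missing parts of the theory.

In this work we prove that RAAR, started at the characteristic function, converges
linearly to the true object when the support is a known random set of small
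constant density. The object is bounded and nonnegative and satisfies the spectral
condition (H) below. The parameter $\beta$ starts near $1/2$ and may afterwards be
raised to any prescribed $\bar\beta<1$. No reference wave, second pattern,
spectral initialization or resampling is used, and the oversampling ratio does not
grow with $N$. To our knowledge this is the first theorem that carries RAAR from
its customary initial guess to the object on data of this kind. The admissible
density produced by the proof is very small, and solid supports are not covered.

The main obstacle is that the randomness lies in the columns of the measurement
matrix, so the measurements are dependent. Moreover, a random set of fixed density
contains long arithmetic progressions, and hence carries functions whose
transforms are concentrated on a vanishing fraction of the frequencies. We show
that nevertheless the transform of \emph{every} function on the support that is
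orthogonal to the object is nearly independent of the transform of the object. The
proof borrows Stein's characterization of the normal law \cite{Stein}, Maurey's
empirical method as used in \cite{RV}, the minimax argument behind dense model
theorems \cite{Gowers}, and Talagrand's concentration inequality \cite{Tal}. That
a constant vector is a useful anchor for nonnegative signals was noted in
\cite{BR}. The Gaussian recursion of Section \ref{s:warm} appears in the analysis
of alternating minimization \cite{Zhang}.

Section \ref{s:setup} states the model, the algorithm and the theorem. Section
\ref{s:stat} establishes the independence property, and Section \ref{s:dyn} uses
it to follow the iterates.

\section{Phase Retrieval and the RAAR Algorithm}\label{s:setup}

\subsection{Phase retrieval}

The physical domain is $G=\ZZ_{N_1}\times\dots\times\ZZ_{N_d}$, with $N=|G|$
points. Let $\Gamma\subset G$ contain each point independently with probability
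$\rho$, and put $k=\rho N$. The object is
\[
u_*=f\,\one_\Gamma,\qquad 0\le f\le K,\qquad \frac1N\sum_{x\in G}\E f(x)^2=1,
\]
where the values $f(x)$ are independent of each other and of $\Gamma$. In
particular $f$ may be a deterministic image. It may vanish on part of $G$, as it
does under zero padding.

Write $\xi\cdot x=2\pi\sum_j\xi_jx_j/N_j$ and
\[
\langle u,v\rangle=\frac1k\sum_x u(x)\overline{v(x)},\qquad
\|u\|_1=\frac1k\sum_x|u(x)|,\qquad
\hat u(\xi)=\frac1{\sqrt k}\sum_x u(x)e^{-i\xi\cdot x}.
\]
We let $\Av$ denote the average over the $N$ frequencies and use the norm
$(\Av|\cdot|^2)^{1/2}$ in the Fourier domain. Then $\|\hat u\|=\|u\|$ and
$\E\|u_*\|^2=1$. We abbreviate $Z=\hat u_*$. The data are any function $m\ge0$
with $m(-\xi)=m(\xi)$, and
\[
\sigma=\big\|m-|Z|\big\|
\]
is the noise level. The noise may depend on the object in any way.

We assume that the mean image $\mu(x)=\E f(x)$ has few strong Fourier
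coefficients:
\begin{equation}
\#\Big\{\xi:\ \Big|\sum_x\mu(x)e^{-i\xi\cdot x}\Big|>\rho^{-1/4}\sqrt N\Big\}
\le \frac{N}{(\log N)^4}.\tag{H}
\end{equation}
For large $N$ this holds in each of the following cases.
\begin{enumerate}
\item[(i)] The $f(x)$ are identically distributed. Only $\xi=0$ can then be
counted.
\item[(ii)] $G=\ZZ_n^d$, and the squared differences of $\mu$ between neighboring
pixels sum to $O(N/n)$, as for samples of a fixed piecewise smooth image. By
Parseval's identity only $O(Nn^{-1/2})$ of the counted frequencies have a
coordinate at distance more than $n^{3/4}$ from $0$.
\item[(iii)] $\mu$ is arbitrary and $\rho\le(\log N)^{-8}$. By Parseval's identity
the count is at most $\sqrt\rho\,N$.
\end{enumerate}

\subsection{The algorithm}

Let $D$ be a known set with $\operatorname{supp}u_*\subset D\subset\Gamma$, and
let $\Lambda\in[3K,\infty]$. The constraint sets in $\RR^G$ are
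\[
S=\{u:\ 0\le u\le\Lambda,\ u=0\text{ off }D\},\qquad M=\{u:\ |\hat u|=m\}.
\]
For $\Lambda=\infty$, $S$ is the support and nonnegativity constraint of
\cite{Luke05}. The projector $P_M$ replaces $\hat u$ by $m\ph\hat u$, where
$\ph z=z/|z|$ and $\ph0=1$. With the reflectors $R_S=2P_S-I$ and $R_M=2P_M-I$,
the RAAR algorithm is
\begin{equation}\label{raar}
u_{n+1}=\tfrac{\beta_n}2(R_SR_M+I)u_n+(1-\beta_n)P_Mu_n,\qquad
u_0=\|m\|\frac{\one_D}{\|\one_D\|}.
\end{equation}

\subsection{The recovery theorem}

\begin{theorem}\label{main}
Fix $d$, $K$ and numbers $\frac12\le\bar\beta<q<1$ with $q\ge0.9$. There are
$\delta>0$ and $C<\infty$, depending only on these, with the following property.
Let $N^{-1/2}\le\rho\le\delta$ and assume {\rm(H)}. With probability at least
$1-1/N$, simultaneously for all $D$, $\Lambda$, $m$ as above and all sequences
$\beta_n\in[\frac12,\bar\beta]$, the iterates \eqref{raar} satisfy
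\begin{equation}\label{bound}
\|u_n-u_*\|\le C(q^n+\sigma)\qquad(n\ge0)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $\sigma\le\delta$, and $\beta_n\le\frac12+\delta$ for all $n$;
\item[\rm(b)] $\sigma\le\delta\Theta^{-2}$, and $\beta_n\le\frac12+\delta$ for
$n\le C\log\Theta$, where $\Theta=\log(\min\{\Lambda,N\}/\rho)$.
\end{enumerate}
For $\sigma\le\delta$, \eqref{bound} also holds for the error reduction iteration
$u_{n+1}=P_SP_Mu_n$ with the same $u_0$.
\end{theorem}

Thus, for exact data, RAAR reaches accuracy $\epsilon$ after $O(\log(1/\epsilon))$
Fourier transforms. When $\Lambda=\infty$ the warm-up in (b) lasts
$O(\log\log N)$ steps. When $\rho$ and $\Lambda<\infty$ are fixed, neither the
warm-up nor the admissible noise depends on $N$. Case (b) includes the dynamic rule
of \cite{Luke05} with adjusted constants,
\[
\beta_n=\tfrac12+(\bar\beta-\tfrac12)\big(1-\exp(-(n/n_*)^3)\big),\qquad
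n_*\ge C\delta^{-1/3}\log\Theta .
\]

\section{Diffraction Statistics on a Random Support}\label{s:stat}

Throughout the proofs $\rho$ is sufficiently small and $N\ge\rho^{-2}$, so that
$k\ge\sqrt N$. We write $o(1)$ for quantities that tend to $0$ as $\rho\to0$,
\emph{uniformly} in $N$, in the law of $f$ and in all quantified functions. ``With
high probability'' means with probability $1-O(N^{-2})$. Constants $c,C$ are
independent of $\rho$ and $N$. Put
\[
\ell=\log(1/\rho),\qquad L=\ell^{100}\le(\log N)^{100}.
\]
By Bernstein's inequality, with high probability $|\Gamma|\le2k$ and
$\|u_*\|=1+o(1)$. We work on this event. Let $A$ be the space of real functions
supported on $\Gamma$, and let $\zeta$ be a circular complex Gaussian variable
with $\E|\zeta|^2=1$.

\subsection{Functions without tall peaks}

It is classical that the transform of one random structure has approximately
Gaussian values \cite{Wilson}. We need this for all moderately bounded functions
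on $\Gamma$ at once.

\begin{lemma}\label{dec}
With high probability the following holds for every integer $s\in[k/L^2,2k]$. If
$g,h$ are complex functions supported on disjoint subsets of $\Gamma$ with at most
$s$ points each, and $\|g\|\le\ell$, then
\[
\big|\Av \hat h\,e^{i\re\hat g}\big|\le \frac2\ell\|h\|
+\Big(\frac{s}{k\ell^{3/4}}\Big)^{1/2}\|h\|_\infty .
\]
\end{lemma}

\begin{proof}
For each $T\subset G$ with $|T|\le s$ fix a $1/\ell$-net, of size at most
$(3\ell^2)^{2s}$, in the ball of radius $\ell$ of functions supported on $T$.
Replacing $g$ by a net point costs at most $\|h\|/\ell$. For a net point,
$\Av\hat he^{i\re\hat g}=k^{-1}\sum_xh(x)v(x)$, where $v$ depends only on $g$ and
$\|v\|=1$. Let $U$ consist of $\lceil s/\sqrt\rho\,\rceil$ points where $|v|$ is
largest. Off $U$ we have $|v|^2\le k\sqrt\rho/s$, so these points contribute at
most $\rho^{1/4}\|h\|\le\|h\|/\ell$.

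By the Cauchy--Schwarz inequality it now suffices to show that, whenever
$T\subset\Gamma$, the set $U\setminus T$ contains fewer than
$s'=\lceil s\ell^{-3/4}\rceil$ points of $\Gamma$. The probability that this fails
for some $T$ and $g$ is at most
\[
\sum_{j\le s}\binom Nj\rho^j\,(3\ell^2)^{2s}\Big(\frac{e\rho|U|}{s'}\Big)^{s'}
\le\Big(\frac{4k}s\Big)^s(3\ell^2)^{2s}e^{-s\ell^{1/4}/3}\le e^{-s}.
\]
Here we used $\sum_{j\le s}k^j/j!\le(2k/s)^se^{s/2}$ and $k/s\le\ell^{200}$. Sum
over $s\ge k/L^2\ge N^{1/3}$.
\end{proof}

In the next lemma a function of $\xi$ is regarded as a random variable under the
uniform distribution on frequencies.

\begin{lemma}\label{gauss}
Consider any sequence of instances with $\rho\to0$ for which the conclusion of
Lemma \ref{dec} holds. Let $h_1,\dots,h_p\in A$ have bounded norms, with $p$
fixed. Let $T\subset\Gamma$ satisfy $|T|=O(k/L^2)$, and suppose $|h_j|=O(L)$ off
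$T$. Put $h_j^\sharp=h_j\one_T$ and $h_j^\flat=h_j-h_j^\sharp$. Along a
subsequence, the vectors $(\widehat{h_j^\flat})_j$ and $(\widehat{h_j^\sharp})_j$
converge jointly in law to independent vectors. The first limit is centered
circular Gaussian with covariances $\lim\langle h_i^\flat,h_j^\flat\rangle$, and
the functions $|\widehat{h_j^\flat}|^2$ are uniformly integrable.
\end{lemma}

\begin{proof}
The laws are tight, so we may assume that they and the inner products converge.
Let $g$ be a fixed complex linear combination of the $h_j^\flat$ and $h_j^\sharp$.
It suffices to prove
\begin{equation}\label{cf}
\Av e^{i\re\hat g}=e^{-\|g\one_{\Gamma\setminus T}\|^2/4}\,
\Av e^{i\re\widehat{g\one_T}}+o(1).
\end{equation}
Indeed, this identifies the limiting characteristic function, and uniform
integrability follows from the convergence of second moments.

Choose a constant $\kappa\ge1$ with $\|g\|\le\kappa$, $|T|\le\kappa k/L^2$ and
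$|g|\le\kappa L$ off $T$. Partition $\Gamma\setminus T$ into the sets
\[
B_j=\{x\in\Gamma\setminus T:\ \kappa\ell^{j/4}<|g(x)|\le\kappa\ell^{(j+1)/4}\},
\qquad 0\le j<400,
\]
omitting the lower bound for $j=0$. Fix $j$, let $h=g\one_{B_j}$, and let $g_0$ be
the restriction of $g$ to $T\cup\bigcup_{i>j}B_i$. Together these functions occupy
at most $s=\lfloor\min\{2k,(\kappa+1)k\ell^{-j/2}\}\rfloor$ points. Set
\[
X_x=k^{-1/2}\re\big(h(x)e^{-i\xi\cdot x}\big),\qquad H=\sum_xX_x=\re\hat h,\qquad
\psi(t)=\Av e^{i\re\hat g_0+itH}.
\]
For signs $\epsilon_x=\pm1$ and $t\in[0,1]$, the functions $g_0+t(1+\epsilon)h$
and $(1-\epsilon)h$ have disjoint supports. Apply Lemma \ref{dec} to this pair,
and again with the first function negated. With $Y=\sum_x\epsilon_xX_x$ this gives
\[
\Av\,(H-Y)e^{i\re\hat g_0+it(H+Y)}=O(\ell^{-1/8}).
\]
Averaging over all choices of signs yields
\begin{equation}\label{stein}
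\Av\Big[e^{i\re\hat g_0+itH}\prod_x\cos(tX_x)\,
\Big(H-i\sum_xX_x\tan(tX_x)\Big)\Big]=o(1).
\end{equation}
Now $\max|X_x|=O(L/\sqrt k)=o(1)$ and $\sum_xX_x^2\le\kappa^2$. Since
$\xi\mapsto2\xi$ is at most $2^d$-to-one,
\[
\Av\Big(\sum_xX_x^2-\tfrac12\|h\|^2\Big)^2\le 2^dk^{-2}\sum_x|h(x)|^4=O(L^2/k).
\]
Hence the product in \eqref{stein} is $e^{-t^2\|h\|^2/4}+o(1)$, and the sum is
$t\|h\|^2/2+o(1)$, boundedly and in mean square. So \eqref{stein} says
$\psi'(t)=-\frac t2\|h\|^2\psi(t)+o(1)$, whence
$\psi(1)=e^{-\|h\|^2/4}\psi(0)+o(1)$. The $400$ identities together give
\eqref{cf}.
\end{proof}

A uniformly bounded function, such as $u_*$, has $\sharp$-part of norm $O(1/L)$.
It may therefore be placed in the Gaussian vector without truncation.

\subsection{Tall peaks}

The transforms of the $\sharp$-parts need not be Gaussian, and their squares need
not be uniformly integrable. We show that they can be approximated within families
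small enough for a union bound.

\begin{lemma}\label{level}
With high probability, for all real $v$ with $\Av|\hat v|\le1$ and all
$\lambda\ge1$,
\[
\#\{x\in\Gamma:|v(x)|>6\lambda\}\le2\rho\,\#\{x\in G:|v(x)|>\lambda\}
+Ck\lambda^{-2}\log^2(\lambda/\rho).
\]
\end{lemma}

\begin{proof}
Since $|v|\le\sqrt k$, it suffices to treat powers of two $\lambda\le\sqrt k$,
with $3\lambda$ in place of $6\lambda$. The function $v$ is a convex combination
of the $4N$ functions $\pm2\sqrt k\cos(\xi\cdot x)$ and
$\pm2\sqrt k\sin(\xi\cdot x)$. Let $v'$ be the mean of
$p=\lceil16k\lambda^{-2}\log(\lambda/\rho)\rceil$ independent samples from this
combination. By Hoeffding's inequality, $|v'(x)-v(x)|>\lambda$ has probability at
most $2\rho^2/\lambda^2$. Thus for some outcome $|v'-v|\le\lambda$ outside a set
of at most $k/\lambda^2$ points.

Put $J=k\lambda^{-2}\log^2(\lambda/\rho)$. There are at most
$\binom{4N+p}{p}\le e^{CJ}$ possible functions $v'$. Also $J\ge c\log N$, because
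$\log N\le k/\lambda^2+2\log(\lambda/\rho)$. For a fixed set $U$, Chernoff's bound
gives $\mathbb P(|U\cap\Gamma|>2\rho|U|+t)\le e^{-t}$. Apply this to all the sets
$U=\{|v'|>2\lambda\}$, with $t$ a large multiple of $J$. Apart from the
exceptional points, $\{|v|>3\lambda\}\subset U\subset\{|v|>\lambda\}$, and the
claim follows.
\end{proof}

We record two consequences on this event. Let $v$ be real with $\|v\|\le1$ and
$\Av|\hat v|\le1/R$, where $R\ge1$. For $1/R\le a\le b$ put
$v_{a,b}=\min\{|v|,b\}\one_{\{|v|>a\}}$, so that
\[
k\|v_{a,b}\|^2=a^2\#\{|v|>a\}+\int_a^b2\lambda\,\#\{|v|>\lambda\}\,d\lambda .
\]
Lemma \ref{level}, applied to $Rv$, gives
$\|\one_\Gamma v_{6a,6b}\|^2\le72\rho\|v_{a,b}\|^2+CR^{-2}\log^3(bR/\rho)$. Since
$|v|\le6a+v_{6a,6b}+v^2/b$, every $h\in A$ satisfies
\begin{equation}\label{dual}
\langle h,v\rangle\le6a\|h\|_1+\frac{\|h\|_\infty}b
+\|h\|\Big(9\sqrt\rho\,\|v_{a,b}\|+\frac CR\log^{3/2}\frac{bR}\rho\Big).
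\end{equation}
Next let $h\in A$ with $\|h\|\le1$ and $\|h\|_\infty\le B$, where $B\ge1$, and let
$E=-E$ be a set of at most $\alpha N$ frequencies, $\alpha\le1$. Taking
$\hat v=\one_E\hat h/\|\one_E\hat h\|$, $R=\alpha^{-1/2}$, $a=1/R$ and $b=BR$ in
\eqref{dual}, we obtain
\begin{equation}\label{unc}
\|\one_E\hat h\|\le9\sqrt\rho+C\sqrt\alpha\,\log^{3/2}\frac B{\alpha\rho}.
\end{equation}
The choice $B=\sqrt k$ is always allowed.

The term $9\sqrt\rho$ cannot simply be summed over an unbounded number of scales.
The next lemma represents it by functions that are almost orthogonal from one
scale to another.

\begin{lemma}\label{corr}
Suppose the conclusion of Lemma \ref{level} holds. Let $\lambda\ge L$, and let
$h\in A$ satisfy $\|h\|\le1$, $\|h\|_1\le1/\lambda$ and $\|h\|_\infty\le\lambda^2$.
Then there are a real function $t$ on $G$ and a function $b$ of frequency with
\begin{equation}\label{tb}
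\begin{gathered}
\|t\|\le1,\qquad\|t\|_1\le\lambda^{-1/2},\qquad\|t\|_\infty\le\lambda^4,\\
\|b\|_\infty\le2\lambda^{1/10},\qquad
\big\|\hat h-9\sqrt\rho\,\|h\|\,\hat t-b\big\|\le\lambda^{-1/20}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Put $R=\lambda^{1/10}$. Let $\mathcal T$ be the set of $t$ satisfying the first
line of \eqref{tb}, and $\mathcal V$ the set of real $v$ with $\|v\|\le1$ and
$\Av|\hat v|\le1/R$. Both are compact and convex. Given $v\in\mathcal V$, let
$\tilde v=v_{\lambda^{1/2},\lambda^3}$. If $\|\tilde v\|\ge1/R$, take
$t=\operatorname{sign}(v)\tilde v/\|\tilde v\|$, and otherwise take $t=0$. Then
$t\in\mathcal T$ and $\langle t,v\rangle\ge\|\tilde v\|-1/R$. Since
$\log(\lambda/\rho)\le C\lambda^{1/100}$, \eqref{dual} gives
\[
\langle h-9\sqrt\rho\,\|h\|t,\ v\rangle\le\lambda^{-1/20}.
\]
By the minimax theorem a single $t\in\mathcal T$ achieves this for all
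$v\in\mathcal V$. Let $g=h-9\sqrt\rho\|h\|t$ and $E=\{|\hat g|>2R\}$. As
$\|g\|\le2$, we have $|E|\le N/R^2$. So $\one_E\hat g$, if nonzero, is after
normalization the transform of an element of $\mathcal V$. Hence
$\|\one_E\hat g\|\le\lambda^{-1/20}$, and we take $b=\hat g-\one_E\hat g$.
\end{proof}

Let $\X$ be the class of functions $\chi:\CC^2\to\RR$ with
\[
\chi(0)=0,\qquad|\chi(a)-\chi(a')|\le|a-a'|\,(|a|+|a'|).
\]
For pairs $h\in A^2$, transforms are taken coordinatewise and $|h(x)|$ is the
Euclidean length.

\begin{lemma}\label{tail}
Fix $\varphi\in C_c^\infty(\CC)$, real-valued, and $\eta>0$. With high
probability,
\[
\big|\Av\,(\varphi(Z)-\E\varphi(\zeta))\,\chi(\hat h)\big|\le\eta
\]
for all $\chi\in\X$ and all $h\in A^2$ with $\|h\|\le1$ whose nonzero values have
length greater than $2L$.
\end{lemma}

\begin{proof}
\emph{Decomposition.} Rounding the coordinates of $h$ toward zero changes $h$ by
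at most $1/L$ in norm. So we may assume that $h$ is $\ZZ^2$-valued, with nonzero
values longer than $L$. For the indices $j\ge0$ with $L_j:=L^{2^j}<\sqrt k$ put
\[
h_j=h\one_{\{L_j<|h|\le L_j^2\}},\qquad h^{(i)}=\sum_{j\ge i}h_j .
\]
Then $h=h^{(0)}$, and Lemma \ref{corr} applies to each coordinate of $h_j$ with
$\lambda=L_j$.

Conditions \eqref{tb} do not involve $\Gamma$ or $f$. Before these are drawn, fix
one pair $(t,b)$ for every real function on $G$ and every level for which such a
pair exists. Call a $\ZZ^2$-valued $h$ on $G$ \emph{eligible} if $\|h\|\le1$, its
nonzero values are longer than $L$, and all coordinates of all its blocks have
such pairs. The eligible functions form a deterministic family. With high
probability it contains every $h$ that we must treat.

For eligible $h$ let $t_j,b_j$ be the chosen functions. In each coordinate, for
$j\ge i+4$,
\[
|\langle t_i,t_j\rangle|\le L_i^4L_j^{-1/2}\le L_j^{-1/4},
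\]
so the Gram matrix of the $t_j$ has absolute row sums at most $8$. Put
$b^{(i)}=\sum_{j\ge i}b_j$. Since $\sum_j\|h_j\|^2\le1$,
\begin{equation}\label{approx}
\big\|\widehat{h^{(i)}}-b^{(i)}\big\|\le C\sqrt\rho+C\sum_jL_j^{-1/20}=o(1).
\end{equation}
In particular $\|b^{(i)}\|\le2$. Therefore
\[
\chi(b^{(0)})=\sum_i\omega_i,\qquad\omega_i=\chi(b^{(i)})-\chi(b^{(i+1)}),\qquad
\|\omega_i\|\le12L_i^{1/10}.
\]

\emph{Concentration.} Talagrand's inequality \cite{Tal} states that a convex
function of independent variables in $[0,K]$, with Euclidean Lipschitz constant
$B$, deviates from its mean by more than $s$ with probability at most
$C\exp(-cs^2/(KB)^2)$. By adding a large multiple of $(1+|z|^2)^{1/2}$, write
$\varphi$ as a difference of two convex Lipschitz functions. Split a deterministic
real weight $\omega$ into its positive and negative parts. Then
$\Av\omega\varphi(Z)$ is a signed sum of four convex functions of the independent
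variables $u_*(x)$, each with Lipschitz constant $C\|\omega\|/\sqrt k$. Thus
\begin{equation}\label{conc}
\mathbb P\Big(\big|\Av\omega_i\,(\varphi(Z)-\E\varphi(Z))\big|>L_i^{-1/5}\Big)
\le C\exp(-ckL_i^{-3/5}).
\end{equation}

\emph{Union bound.} For fixed $\chi$, the weight $\omega_i$ is determined by
$h^{(i)}$. Each coordinate of $h^{(i)}$ is an integer vector whose absolute values
sum to at most $k/L_i$. So there are at most
$\exp(CkL_i^{-1}\log(L_i/\rho))\le\exp(kL_i^{-4/5})$ possibilities.

Only the values of $\chi$ on $|a|\le2\sqrt N$ matter. Apply the Arzel\`a--Ascoli
theorem on the unit ball and, after rescaling, on each of $O(\log N)$ dyadic
shells. For each $\eta'>0$ this gives $N^{C(\eta')}$ members of $\X$ that
approximate every $\chi\in\X$ within $\eta'(1+|a|^2)$ in this range. As
$kL_i^{-3/5}\ge k^{7/10}$, we can sum \eqref{conc} over all these choices and over
$i$. With \eqref{approx} we conclude that, with high probability,
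\[
\big|\Av(\varphi(Z)-\E\varphi(Z))\chi(\hat h)\big|\le C\eta'+o(1)
\]
for all $\chi$ and $h$.

\emph{The mean.} The variable $Z(\xi)$ is a sum of independent terms bounded by
$K/\sqrt k$, with total variance $1-O(\rho)$. By (H), $|\E Z(\xi)|\le\rho^{1/4}$
outside $N/(\log N)^4$ frequencies. Furthermore
\[
\E(Z-\E Z)^2=k^{-1}\sum_x\operatorname{Var}(u_*(x))e^{-2i\xi\cdot x},
\]
and by Parseval's identity this exceeds $N^{-1/4}$ in modulus for at most
$2^dK^4\sqrt N$ frequencies. Let $E$ be the union of the two exceptional sets. Off
$E$, Lindeberg's theorem gives $\E\varphi(Z(\xi))=\E\varphi(\zeta)+o(1)$
uniformly. On $E$ we use $|\chi(\hat h)|\le|\hat h|^2$ and \eqref{unc}, with
$\alpha=2(\log N)^{-4}$ and $B=\sqrt k$, which gives $\|\one_E\hat h\|=o(1)$.
Choose $\eta'$ small.
\end{proof}

\subsection{Independence from the diffraction pattern}

Call $\Psi:\CC\times\CC^2\to\RR$ \emph{admissible} if $\Psi(z,\cdot)\in\X$ for all
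$z$ and
\[
|\Psi(z,a)-\Psi(z',a)|\le|a|^2\,\frac{|z-z'|}{|z|}
\qquad\text{whenever }z\ne0,\ |z-z'|\le|z|/8 .
\]

\begin{proposition}\label{indep}
Fix $\eta>0$. If $\rho$ is small enough, then with high probability
\[
\big|\Av\Psi(Z,\hat h)-\Av\E_\zeta\Psi(\zeta,\hat h)\big|\le\eta\|h\|^2
\]
for all admissible $\Psi$ and all $h\in A^2$ with both coordinates orthogonal to
$u_*$.
\end{proposition}

\begin{proof}
Admissibility is preserved when $\Psi(z,a)$ is replaced by $t^{-2}\Psi(z,ta)$,
$t>0$, so assume $\|h\|=1$. We first claim that for fixed real
$\varphi\in C_c^\infty$ and $\eta'>0$, with high probability,
\begin{equation}\label{prod}
\big|\Av(\varphi(Z)-\E\varphi(\zeta))\chi(\hat h)\big|\le\eta'
\qquad\text{for all such $h$ and all }\chi\in\X .
\end{equation}
Split $h=h^\flat+h^\sharp$ with $T=\{|h|>2L\}$. Lemma \ref{tail} handles
$\chi(\widehat{h^\sharp})$. It remains to show that
$\Delta=\chi(\hat h)-\chi(\widehat{h^\sharp})$ contributes $o(1)$.

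Take any sequence of instances as in Lemma \ref{gauss}. Pass to a subsequence
along which that lemma applies and $\chi$ converges locally uniformly. We have
$\langle u_*,h^\flat\rangle=-\langle u_*,h^\sharp\rangle\to0$. Hence the limit of
$Z$ is a copy of $\zeta$, independent of the limit of
$(\widehat{h^\flat},\widehat{h^\sharp})$. Also
$|\Delta|\le|\widehat{h^\flat}|(|\widehat{h^\flat}|+2|\widehat{h^\sharp}|)$ is
uniformly integrable. So $\Av(\varphi(Z)-\E\varphi(\zeta))\Delta\to0$, which
proves \eqref{prod}.

Now let $\eta\le1/8$. Choose a compact annulus, not containing $0$, of Gaussian
measure at least $1-\eta$. Choose smooth $\varphi_1,\dots,\varphi_p\ge0$,
supported in discs $|z-z_l|\le\eta|z_l|$, whose sum is at most $1$ and equals $1$
on the annulus. With $\varphi_0=1-\sum_{l\ge1}\varphi_l$,
\[
\Big|\Psi(z,a)-\sum_{l\ge1}\varphi_l(z)\Psi(z_l,a)\Big|\le(\eta+\varphi_0(z))|a|^2 .
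\]
Apply \eqref{prod} to each $\varphi_l$, $l\ge1$, with $\eta'=\eta/p$, for
$\chi=\Psi(z_l,\cdot)$ and for $\chi=|\cdot|^2$. This gives the assertion with
$8\eta$ in place of $\eta$.
\end{proof}

\section{The RAAR Algorithm: Nonconvex Analysis}\label{s:dyn}

From now on we work on the events of Section \ref{s:stat}, with $\eta$ in
Proposition \ref{indep} a sufficiently small constant. The rest of the argument is
deterministic.

Let $\beta\in[\frac12,1]$ and $\gamma=2\beta-1$. For real $u$ define $z$ by
$\hat z=|Z|\ph\hat u$. One RAAR step with exact data is
\begin{equation}\label{step}
u^+=\beta u+\beta P_S(2z-u)-\gamma z .
\end{equation}
Since $\|P_Mu-z\|=\sigma$ and $P_S$ is nonexpansive, the step with data $m$
differs from $u^+$ by at most $3\sigma$. Put
\[
e=u-u_*,\qquad w=z-u_*,\qquad a=P_S(2z-u)-u_*\in A ,
\]
so that $e^+:=u^+-u_*=\beta e-\gamma w+\beta a$. Pointwise
$|\hat w-\hat e|=\big||\hat u|-|Z|\big|\le|\hat e|$. Hence
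$|\hat w|\le2|\hat e|$ and $\|a\|\le\|2w-e\|\le3\|e\|$. With $r=|\hat u|/|Z|$ we
have $\re(\overline{\hat e}\hat w)=\frac12(1+r)|\hat w|^2$, and therefore
\begin{equation}\label{point}
|\beta\hat e-\gamma\hat w|^2=\beta^2|\hat e|^2-\gamma(1-\beta+\beta r)|\hat w|^2
\le\beta^2|\hat e|^2 .
\end{equation}
Where $Z=0$ we have $\hat w=0$ and the subtracted term is read as $0$. Because
$u_*$ lies in the convex set $S$, we have $\langle a,2w-e-a\rangle\ge0$. Adding
$2\beta^2$ times this quantity to $\|e^+\|^2$ gives
\begin{equation}\label{energy}
\|e^+\|^2\le\|\beta e-\gamma w\|^2+2\beta\langle a,w\rangle-\beta^2\|a\|^2
\le\beta^2\|e\|^2+\|P_Aw\|^2 .
\end{equation}

\subsection{The warm-up}\label{s:warm}

\begin{lemma}\label{warm}
For every $\varepsilon>0$ there are $n_0$ and $\delta>0$ such that, if
$\rho,\sigma\le\delta$ and $\frac12\le\beta_n\le\frac12+\delta$ for $n<n_0$, then
$\|u_{n_0}-u_*\|\le\varepsilon$ and $\|u_n\|\le2$ for $n\le n_0$. The same holds
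for error reduction.
\end{lemma}

\begin{proof}
For standard jointly circular Gaussians $\zeta,\zeta'$ with real correlation $c$,
the classical formula for the correlation of envelopes \cite{Mid} reads
\[
F(c):=\E|\zeta||\zeta'|=\tfrac\pi4\,{}_2F_1(-\tfrac12,-\tfrac12;1;c^2)
=\tfrac\pi4\big(1+\tfrac{c^2}4+\tfrac{c^4}{64}+\cdots\big).
\]
The coefficients are positive, $F\in C^1[-1,1]$, $F(1)=1$ and $F'(1)=\frac12$.
Consequently
\begin{equation}\label{F}
F'(c)\ge\tfrac\pi8c,\qquad\tfrac12\le F(c)-cF'(c)\le\tfrac\pi4\qquad(0\le c\le1).
\end{equation}
Let $\zeta''$ be a third jointly circular Gaussian, with real covariances.
Differentiating $\E|\zeta||\zeta'+t\zeta''|$ at $t=0$ gives
\begin{equation}\label{regress}
\E\re\big(\overline{\zeta''}\,|\zeta|\ph\zeta'\big)
=\E\re\big(\overline{\zeta''}\,[F'\zeta+(F-cF')\zeta']\big).
\end{equation}
The bracket is thus an orthogonal projection of the unit vector
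$|\zeta|\ph\zeta'$, and its squared norm $F^2+(1-c^2)F'^2$ is at most $1$.

Let $\nu=\|u_*\|$. Define a model sequence by $v_0=\nu\one_D/\|\one_D\|$ and
\[
v_{n+1}=F'(c_n)u_*+\big(F(c_n)-c_nF'(c_n)\big)\frac{\nu v_n}{\|v_n\|},\qquad
c_n=\cos\theta_n=\frac{\langle u_*,v_n\rangle}{\nu\|v_n\|}.
\]
Then $\nu F(c_n)\le\|v_{n+1}\|\le\nu$, and \eqref{F} gives
$\tan\theta_{n+1}\le\frac23\tan\theta_n$. Since
$\langle u_*,\one_D\rangle\ge\nu^2/K$ and $\|\one_D\|\le\sqrt2$, we have
$c_0\ge1/(2K)$. So $\|v_{n_0}-u_*\|\le\varepsilon/2$ for some
$n_0=n_0(\varepsilon,K)$.

Both $u_*$ and $v_0$ take values in $[0,K]$ and have norm $\nu$. Each $v_n$ equals
$\alpha u_*+\alpha'v_0$ with $\alpha,\alpha'\ge0$, and $\|v_n\|\le\nu$ forces
$\alpha^2+\alpha'^2\le1$. Thus $0\le v_n\le\sqrt2K$. By \eqref{F} and
$\|v_n\|\le\nu$ we also have $2v_{n+1}\ge v_n$. As $\Lambda\ge3K$,
\begin{equation}\label{inS}
v_{n+1}\in S,\qquad 2v_{n+1}-v_n\in S .
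\end{equation}

It now suffices to show that $\|u_n-v_n\|\to0$ for $n\le n_0$ along any sequence
of instances with $\delta\to0$. This holds for $n=0$. Suppose it holds for $n$,
and let $z_n$ correspond to $u_n$. Let $h\in A$ be any unit vector, split along
$T=\{|h|>L\}$. By Lemma \ref{gauss}, along a subsequence
\[
\big(Z,\ \hat u_n/\|v_n\|,\ \widehat{h^\flat},\ \widehat{h^\sharp}\big)
\longrightarrow(\zeta,\zeta',\zeta'',Y)
\]
in law, with $Y$ independent of the Gaussian triple. The function $\ph$ is almost
surely continuous at $\zeta'$, and $|Z||\hat h|$ is uniformly integrable. Hence
\[
\langle h,z_n\rangle\to\E\re\big(\overline{(\zeta''+Y)}\,|\zeta|\ph\zeta'\big).
\]
The term with $Y$ vanishes because $\E|\zeta|\ph\zeta'=0$. By \eqref{regress} the
other term is $\lim\langle h^\flat,v_{n+1}\rangle$. Moreover
$\langle h^\sharp,v_{n+1}\rangle=O(1/L)$. Since $h$ was arbitrary,
$\|P_Az_n-v_{n+1}\|\to0$.

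As $S\subset A$, we have $P_S=P_SP_A$. Now \eqref{step} and \eqref{inS} give
\[
u_{n+1}=\tfrac12\big(v_n+P_S(2v_{n+1}-v_n)\big)+o(1)=v_{n+1}+o(1).
\]
For error reduction, $u_{n+1}=P_Sv_{n+1}+o(1)=v_{n+1}+o(1)$.
\end{proof}

\subsection{A neighborhood of fixed radius}

\begin{lemma}\label{mid}
There are absolute constants $r_0,C_0>0$ such that, if $\|e\|\le r_0$ and
$y=e-P_Ae$, then
\[
\|P_Aw\|\le\tfrac23\|e\|+C_0\|y\| .
\]
\end{lemma}

\begin{proof}
For complex numbers $p,s$ put $W(p,s)=|p|\ph(p+s)-p$, so that
$\hat w=W(Z,\hat e)$. We first show that
\begin{equation}\label{mean}
|\E W(\zeta,s)|\le\tfrac58|s| .
\end{equation}
We have $\E W(\zeta,s)=\nabla J(s)$ for the radial function
$J(s)=\E|\zeta||\zeta+s|$, whose Laplacian is $\E\,|\zeta|/|\zeta+s|$. The weight
$|p|e^{-|p|^2}/\pi$ has integral $\sqrt\pi/2$ and maximum $(2e)^{-1/2}/\pi$. Use
$1/|v|\le\frac23+(1/|v|-\frac23)_+$, where the last term has integral $3\pi/2$
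over the plane. This gives
\[
0\le\Delta J\le\tfrac13\sqrt\pi+\tfrac32(2e)^{-1/2}<\tfrac54 ,
\]
and \eqref{mean} follows from the divergence theorem.

To remove the discontinuity of $W$, fix a small $\tau\le\frac14$ and set
\[
W_1(p,s)=\frac{|p|(p+s)}{\max\{|p+s|,\tau|p|\}}-p,\qquad
W_2(p,s)=\big(2|p|-|p+s|/\tau\big)_+ ,
\]
with $W_1(0,s)=0$. Then $|W-W_1|\le W_2$. Both functions are jointly Lipschitz,
are $1/\tau$-Lipschitz in $s$, are positively homogeneous of degree one, and
vanish at $s=0$. On the region $|s|<|p|/2$, $W_1$ is smooth and $W_2=0$. It
follows that their local Lipschitz constants in $p$ are at most $C_\tau|s|/|p|$.
Therefore
\[
\Psi(p,(s,t))=\re\big(\bar t\,W_1(p,s)\big)+|t|\,W_2(p,s)
\]
is $C_\tau$ times an admissible function. If $W_2(p,s)\neq0$, then
$\frac23|s|\le|p|\le2|s|$ and $|p+s|\le4\tau|s|$. So
$\E W_2(\zeta,s)\le C\tau^2|s|$, and by \eqref{mean}
\[
\E\Psi(\zeta,(s,t))\le(\tfrac58+C\tau^2)|s||t| .
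\]

Write $e=\theta u_*+(1+\theta)h+y$ with $h\in A$ and $h\perp u_*$. Then
$|\theta|\le2r_0$, $\|h\|\le\|e\|/(1-2r_0)$, and
$\hat w=W(Z,\hat h+\hat y/(1+\theta))$. Let $g\in A$ with $g\perp u_*$ and
$\|g\|\le1$. Proposition \ref{indep}, applied to the pair $(h,\|h\|g)$, yields
\[
\langle g,w\rangle\le\Av\Psi(Z,(\hat h,\hat g))+\frac4\tau\|y\|
\le(\tfrac58+C\tau^2+C_\tau\eta)\|h\|+\frac4\tau\|y\| .
\]
In the remaining direction, $\|z\|=\|u_*\|$ gives
$|\langle u_*,w\rangle|=\frac12\|w\|^2\le2r_0\|e\|$. Choose $\tau$, and then
$\eta$ and $r_0$, small.
\end{proof}

\subsection{Raising the relaxation parameter}

\begin{lemma}\label{final}
Let $\bar\beta$, $q$ and $\Theta$ be as in Theorem \ref{main}, and let $\eta$ and
$\rho$ be small enough. If $\|e\|\le\Theta^{-2}$ and
$\frac12\le\beta\le\bar\beta$, then $\|e^+\|\le q\|e\|$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\|e\|>0$ and fix a small $\tau>0$. For real $v$ write
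$v^{\rm tan}=\im(\overline{\ph Z}\,\hat v)$. Decompose $a=\theta u_*+a'$ with
$a'\perp u_*$, and note that $a^{\rm tan}=(a')^{\rm tan}$. The functions
\[
\big(\im(\overline{\ph p}\,s)\big)^2\qquad\text{and}\qquad
\min\{1,(2-|p|/\tau)_+\}\,|s|^2
\]
are admissible up to an absolute constant. Their means at $p=\zeta$ are $|s|^2/2$
and at most $4\tau^2|s|^2$. Apply Proposition \ref{indep} to $(a',0)$, and use
$|\theta Z|\le2\tau\|a\|$ where $|Z|\le\tau$. This gives
\begin{equation}\label{tan}
\|a^{\rm tan}\|^2\le(\tfrac12+\tau)\|a\|^2,\qquad
\|\one_{\{|Z|\le\tau\}}\hat a\|\le5\tau\|a\| .
\end{equation}
The set $\{|\hat e|>\tau^2\}$ has at most $\varepsilon^2\tau^{-4}N$ elements. Apply
\eqref{unc} to $a/(3\varepsilon)$ with $B=\min\{\Lambda,N\}/\varepsilon$. Since
$\varepsilon\le\Theta^{-2}$ and $\Theta\ge\ell$,
\[
\frac{\|\one_{\{|\hat e|>\tau^2\}}\hat a\|}{3\varepsilon}\le9\sqrt\rho
+C\tau^{-2}\varepsilon\big(\Theta+3\log(1/\varepsilon)\big)^{3/2}=o(1).
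\]
So the set $E=\{|Z|\le\tau\}\cup\{|\hat e|>\tau^2\}$ satisfies
$\|\one_E\hat a\|\le C\tau\varepsilon$, and it contributes at most
$C\tau\varepsilon^2$ to $\langle a,w\rangle$.

Off $E$ we have $|\hat e|\le\tau|Z|$. There $r=1+O(\tau)$ and
$\hat w=i\,e^{\rm tan}\ph Z+O(\tau|\hat e|)$. Put
$t=\|\one_{E^c}e^{\rm tan}\|\le\varepsilon$. By \eqref{point} and \eqref{tan},
\begin{align*}
\|\beta e-\gamma w\|^2&\le\beta^2\varepsilon^2-\gamma t^2+C\tau\varepsilon^2,\\
2\beta\langle a,w\rangle-\beta^2\|a\|^2
&\le\sqrt2\beta\|a\|t-\beta^2\|a\|^2+C\tau\varepsilon^2
\le\tfrac12t^2+C\tau\varepsilon^2 .
\end{align*}
Since $\beta^2-\gamma=(1-\beta)^2\le\frac14$, the first inequality in
\eqref{energy} gives
\[
\|e^+\|^2\le\big(\max\{\bar\beta^2,\tfrac34\}+C\tau\big)\varepsilon^2 .
\]
This is at most $q^2\varepsilon^2$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The events used above hold together with probability $1-O(N^{-2})$, which is at
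least $1-1/N$ because $N\ge\delta^{-2}$.

Let $Q(u)=\|e\|+3C_0\|y\|$, with $y=e-P_Ae$. Suppose $Q(u)\le r_0$ and
$\beta\le\frac12+\delta\le0.52$. By \eqref{energy}, Lemma \ref{mid} and $a\in A$,
\[
\|e^+\|\le0.85\|e\|+C_0\|y\|,\qquad\|y^+\|\le0.52\|y\|+4\delta\|e\| .
\]
For small $\delta$ this gives $Q(u^+)\le0.9\,Q(u)$. Allowing for noise,
\begin{equation}\label{rec}
Q(u_{n+1})\le0.9\,Q(u_n)+C_1\sigma,\qquad C_1=3(1+3C_0).
\end{equation}
Lemma \ref{warm} provides a constant $n_0$ with $Q(u_{n_0})\le r_0$, and it bounds
the earlier iterates. If $10C_1\delta\le r_0$, then \eqref{rec} preserves the
condition $Q\le r_0$. So, for as long as the parameters stay below
$\frac12+\delta$,
\begin{equation}\label{geo}
\|u_n-u_*\|\le0.9^{\,n-n_0}r_0+10C_1\sigma\qquad(n\ge n_0).
\end{equation}
This proves (a).

In case (b), take $C$ large and $\delta$ small. Then \eqref{geo} gives
$\|u_{n_1}-u_*\|\le\Theta^{-2}$ at $n_1=\lfloor C\log\Theta\rfloor$. From then on
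Lemma \ref{final} yields
\[
\|u_{n+1}-u_*\|\le q\|u_n-u_*\|+3\sigma ,
\]
and the error stays below $\Theta^{-2}$ provided $3\delta\le1-q$. Together with
\eqref{geo} and $q\ge0.9$ this proves \eqref{bound}.

For error reduction all iterates lie in $A$, so $y=0$. After the warm-up, Lemma
\ref{mid} and $P_S=P_SP_A$ give
$\|u_{n+1}-u_*\|\le\frac23\|u_n-u_*\|+\sigma$, and \eqref{bound} follows.
\end{proof}

\section{Concluding Remarks}

The proof assigns a role to each part of the procedure in \cite{Luke05}.
Nonnegativity makes the characteristic function correlate with the object. While
$\beta$ is near $1/2$, the iterates follow a two-dimensional recursion that drives
this correlation to $1$. Near the object, the contraction \eqref{point} and the
independence in Proposition \ref{indep} allow $\beta$ to be raised.

Some hypothesis on the shape of the support is unavoidable. If $D=-D$, then $u_0$
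is even and both projectors preserve even functions, so in exact arithmetic the
iterates cannot approach an object that is not even. This is the twin-image
stagnation of \cite{FW}. Solid supports can also make the problem ill-conditioned
\cite{BEGM}. We do not know whether the other restrictions are needed. In
particular, Theorem \ref{main} does not cover the starting value $\beta_0=0.75$ or
the limit $\beta_n\to1$ used in the experiments of \cite{Luke05}. Nor does it
cover noise of fixed relative size when $\Lambda=\infty$ and $\beta$ is close to
$1$.

\end{document}
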